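# Moshpit All-Reduce Beats Random Groups: Sharp Averaging Rates with Missing and Failing Peers

Claude

*Autonomous unpublished manuscript*

## Abstract

Unreliable devices can average their models by repeatedly running All-Reduce in small groups. Moshpit All-Reduce (Ryabinin et al., 2021) forms these groups along the axes of a virtual grid. However, its exponential convergence theorem covers only a simplified protocol that draws independent random groups in every round. In this work, we analyze the grid protocol itself, with random chunk indices, vacant cells and failing peers, and prove explicit upper and lower bounds on its error. Consider a grid $[M]^d$ with $r=M^{d-1}$ groups, failure probability $p$ and a vacant fraction $\nu\in\{0\}\cup[2/M,1/4]$. The mean-square error then decays at the per-round rate
$$\Theta\big(p+(p/r)^{1/d}+(\nu/r)^{1/(d-1)}\big),$$
whereas independent groups have rate $\Omega(p+1/M)$. We also prove a lower bound for every schedule of groups chosen independently of the failures. On a full grid, it shows that the convergence exponent of Moshpit All-Reduce is optimal to first order as the rate tends to zero.

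## 1 Introduction

Data-parallel training requires workers to average their parameters many times. A global All-Reduce does this exactly, but one failed worker can stall it. Moshpit All-Reduce [1] limits the damage by placing $N$ peers on a grid $[M]^d$ and averaging along one axis per round. When the grid is full and nobody fails, $d$ rounds give the exact average.

The protocol was designed for the opposite situation, in which cells are vacant and peers fail. Here its convergence rate was unknown. The main averaging result of Ryabinin, Gorbunov, Plokhotnyuk and Pekhimenko [1, Theorem 3.2] replaces the grid by a fresh random split into $r$ groups. For that process, it gives the factor $\frac{r-1}{N}+\frac{r}{N^2}$ per round. The authors expect the grid protocol to be faster, but leave this unproved. The difficulty is that the current errors are correlated with the positions of the peers and of the vacancies.

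In this work, we control this dependence and obtain three results:

- **A two-sided rate for the grid protocol** (Theorem 3.1). It holds for all $M^{d-1}<N\le M^d$ and all failure probabilities $p<1$. The upper bound allows any initial placement and reduces to exact averaging in the ideal case.
- **An advantage over random groups** (Corollary 3.1). We identify the rate up to absolute constants on dense grids, and exactly in the limit of large groups. Without failures, we confirm the prediction of [1] for the asymptotic rate of all large networks with occupancy bounded away from zero.
- **A lower bound for all oblivious schedules** (Theorem 3.2). On a full grid with failures, no such schedule improves the leading term of the convergence exponent.

As an application, we verify the averaging-quality assumption behind the guarantees for Moshpit SGD.

## 2 Related Work

### 2.1 Averaging with random partners

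Several methods obtain a size-independent rate by resampling partners in every round [1, 2, 3]. With $s$ neighbors, Epidemic Learning [3] has the factor $\frac1{s+1}(1-\frac{s}{N-1})$. For $s=M-1$ and $N=rM$, this equals $\frac{r-1}{N-1}$, the same as for random groups. These rates remain of order $1/M$ even on reliable hardware.

For the grid protocol, [1] proves almost sure convergence. It also bounds the variance of the outputs for independent random inputs, but not their distance from the average. The protocol has since been applied to federated learning [4].

### 2.2 Finite-time averaging

One-peer exponential graphs [5], hyper-cuboids [6] and Base-$(k+1)$ graphs [7] reach the exact average in finitely many rounds. The last construction works for every $N$ and takes at most $2\log_{k+1}N+2$ rounds. These guarantees require a known set of peers, all of which complete their exchanges. Our result quantifies what remains of finite-time convergence when both requirements are dropped.

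### 2.3 Card shuffling and repeated averages

For $M=2$ and $p=0$, our process describes the conditional law of one card in the Thorp shuffle, studied by Morris [8]. The closest technical work is a preprint of OpenAI [9]. For a random placement of at least $2^d/8$ peers and a unit input, it bounds the expected sum of squared errors at time $t$ by $(31/32)^{t-2d}+32e^{-2^d/256}$.

We take two ideas from [9]: an energy identity with a memory of $d$ rounds, and the conditional independence of parallel slices of the grid. Lemma A.1 is a direct extension of that identity to general $M$. Larger groups and failures create cross terms that we evaluate in Lemma A.2, which leads to two-sided rates with no additive error.

Entropy is an established tool for lower bounds on averaging without failures [10]. Our lower bound applies entropy-like potentials to a family of auxiliary processes, one for each scale of the error.

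## 3 Moshpit Averaging on an Imperfect Grid

Section 3.1 specifies the protocol. Section 3.2 states the guarantees, whose complete proofs are in the supplementary material.

### 3.1 Moshpit All-Reduce

Fix integers $M,d\ge2$. Let $n=M^d$, $r=M^{d-1}$ and $r<N\le n$. The $N$ peers occupy distinct cells of $[M]^d$, and peer $i$ holds a vector $\theta_i$. Let $0\le p<1$ and $q=1-p$.

> **Algorithm 1: round $t$ of Moshpit All-Reduce**
> 1. Peers on a common line along axis $t \bmod d$ form a group.
> 2. Each peer fails for this round independently with probability $p$. The surviving members of each group replace their vectors by their mean. Failed peers keep their vectors.
> 3. Each line draws an independent uniform permutation of its $M$ cells, and its peers move accordingly.

Step 3 gives groupmates distinct random indices in $[M]$. A line is identified by the last $d-1$ indices of its members, which is the group key of [1]. A failed peer also receives an index, for example during matchmaking or from a shared seed.

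For complete groups, this is the rule of [1] with a random order of peers. For an incomplete group of size $m$, we use a random $m$-subset of indices, while the pseudocode of [1] suggests the first $m$. As far as we recall, the hivemind library [11] also uses a random subset. Remark A.1 shows that consecutive indices can be much slower.

### 3.2 Convergence analysis

Let $\overline\theta$ be the initial average, which every round preserves. We measure the distortion
$$D_t=\frac1N\sum_{i=1}^N\|\theta_i^t-\overline\theta\|^2 .$$
The benchmark is averaging in $r$ nonempty groups drawn afresh in each round. Its factor per round satisfies
$$\rho_{\rm rand}\ge p+q\,\frac{r-1}{N-1},\qquad\text{with equality if }p=0. \tag{1}$$
Thus the factor in [1, Theorem 3.2], although stated as an equality, is a slight overestimate (Appendix A.1).

#### 3.2.1 Mixing properties of Moshpit Averaging

Define the mean group size $\lambda=N/r$, the occupancy $\alpha=N/n$ and the vacant fraction $\nu=1-\alpha$. Put $\hat\nu=\nu+1/r$ if $N<n$, and $\hat\nu=0$ otherwise. Let
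$$a=\frac{\lambda-1}{M-1},\qquad g(s)=p+\frac{1-(1-qs)^M}{Ms}\quad(0<s\le1).$$
Then $g(a)<1$ and $g(a)\le p+1/(\lambda-1)$.

For $b,c\ge0$, not both zero, let $Y(b,c)$ be the unique $y>0$ such that
$$b\sum_{i=1}^{d-1}y^{-i}+c\,y^{-d}=1, \tag{2}$$
and set $Y(0,0)=0$. Finally, let $\rho_\pm=Y(b_\pm,c_\pm)/M$, where
$$\begin{aligned}
b_+&=pM+\frac{M-\lambda}{\lambda-1}, & c_+&=pM+\frac{3(p+\hat\nu/M)}{a^2},\\
b_-&=p(M-1)+q\,\frac{(M-\lambda-1)_+}{\lambda+1},\qquad & c_-&=pM .
\end{aligned}$$

**Theorem 3.1 (Averaging rate).** *Run Algorithm 1 on arbitrary inputs from a uniformly random placement. Then*
$$\tfrac12\,\rho_-^{\,T+d-1}D_0\ \le\ \mathbb E D_T\ \le\ g(a)^TD_0\qquad(T\ge0), \tag{3}$$
$$\mathbb E D_T\ \le\ 2\rho_+^{\,T-d+1}D_0\qquad(T\ge d). \tag{4}$$
*For an arbitrary initial placement, both upper bounds hold with $\mathbb ED_{T+d}$ in place of $\mathbb ED_T$.*

*Proof (sketch; see Appendix A).* Each round is an ideal average over all cells of each line, plus centered noise. This noise shrinks by a factor $M$ per round and vanishes after $d$ rounds. Given the state $d$ rounds earlier, the cells of a line are independent and their means sum to zero. This lets us bound the new noise from both sides by a linear recurrence with characteristic equation (2). ∎

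For a uniform placement, $\mathbb ED_T/D_0$ is the same for all nonconstant inputs by symmetry. Define the rate
$$\rho_*=\limsup_{T\to\infty}\,(\mathbb ED_T/D_0)^{1/T}.$$
The theorem gives $\rho_-\le\rho_*\le\min\{\rho_+,g(a)\}$.

**Corollary 3.1 (Comparison with random groups).**

*(a) If $\nu=0$ or $2/M\le\nu\le1/4$, then, with absolute constants,*
$$\rho_*=\Theta\big(p+(p/r)^{1/d}+(\nu/r)^{1/(d-1)}\big).$$

*(b) Fix $d$ and let $M\to\infty$, $pM\to\chi<\infty$ and $\alpha\to\alpha_\infty>0$. With $b=\chi+1/\alpha_\infty-1$,*
$$\lim M\rho_*=Y(b,\chi)<1+b\le\liminf M\rho_{\rm rand}.$$

*(c) For every $\alpha_0>0$ there is $N_0$ with the following property. For all $M$ and $d$, if $p=0$, $\alpha\ge\alpha_0$ and $N\ge N_0$, then*
$$\rho_*\le\frac{r-1}{N}<\rho_{\rm rand}.$$

On a full grid with $p<1/M$, the rate is therefore smaller than that of random groups by a factor $\Omega((pM)^{-1/d})$. The table evaluates our bounds on the $32\times32$ grid used in the experiments of [1].

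| $N$ | $p$ | Interval containing $\rho_*$ | Lower bound on $\rho_{\rm rand}$ for $r=32$ |
|---|---|---|---|
| 1024 | 0.001 | [0.0060, 0.0064] | 0.031 |
| 1024 | 0.01 | [0.023, 0.025] | 0.040 |
| 768 | 0 | [0.0087, 0.0142] | 0.040 |

#### 3.2.2 Optimality among oblivious schedules

Another schedule might do better, for instance by repeating groups to repair likely failures. Call a sequence of partitions of the peers into groups of size at most $M$ an *oblivious schedule* if it is independent of the failures and the inputs. It may be random and may depend on $N$, $p$ and the horizon. Groups average as in step 2 of Algorithm 1. Moshpit All-Reduce is one such schedule.

**Theorem 3.2 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $0<p<1$, $\lambda\ge3/2$ and*
$$\Lambda=-\log\max\{p,(p/r)^{1/d}\}.$$
*For every oblivious schedule and every $T$, some input with $D_0>0$ satisfies*
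$$\mathbb ED_T\ \ge\ \frac{D_0}{70N}\exp\Big[-T\Big(\Lambda+C\sqrt\Lambda+\frac{C\Lambda}{\log\lambda}\Big)\Big].$$
*If $N=M^d$, the term $C\Lambda/\log\lambda$ can be omitted.*

*Proof (sketch; see Appendix B).* At each scale $u$, the second-moment matrix of the error dominates a multiple of that of a deterministic averaging process. This process must spend about $d$ rounds per peer before it mixes. A peer whose mean-square deviation from its group is $v$ contributes only at scales roughly between $pv$ and $rv$. We integrate over $\log u$. ∎

For $N=M^d$, Corollary 3.1(a) gives $\log(1/\rho_*)=\Lambda+O(1)$, while no oblivious schedule has an exponent above $\Lambda+O(\sqrt\Lambda)$. Hence the asymptotic number of rounds per digit of accuracy is optimal up to a factor $1+O(\Lambda^{-1/2})$ as $\Lambda\to\infty$. In contrast, the exponent of random groups is at most $\log(2M)$, however small $p$ is.

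#### 3.2.3 Moshpit SGD

Moshpit SGD starts all peers at one point and alternates $\tau$ local steps of size $\gamma$ with a call to the averaging protocol. Its analysis assumes that the expected distortion after each call is at most $\gamma^2\delta_{aq}^2$ [1, Assumption 3.2]. We can now prove this for the grid protocol.

**Theorem 3.3.** *Let all peers share an $L$-smooth objective $f$ and use conditionally independent, unbiased stochastic gradients with variance at most $\sigma^2$. Suppose that failures affect only averaging and that no peer leaves permanently. Let each call run enough rounds for an upper bound in Theorem 3.1 to give a factor $\kappa\le1/4$. Assume either that $\gamma L\tau\le1/4$, or that $f$ is convex and $\gamma L\le1$. Then the assumption above holds with $\delta_{aq}^2=4\kappa\tau\sigma^2$.*

Put $\tau'=\tau-1+4\kappa\tau\le2\tau$. Theorems 3.3 and 3.4 of [1] then give the iteration complexities
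$$\widetilde O\Big(\frac L\mu+\frac{\sigma^2}{N\mu\varepsilon}+\sqrt{\frac{L\tau'\sigma^2}{\mu^2\varepsilon}}\Big)
\quad\text{and}\quad
O\Big(\frac{L\Delta_0}{\varepsilon^2}\Big[\tau+\frac{\sigma^2}{N\varepsilon^2}+\frac{\sigma\sqrt{\tau'}}{\varepsilon}\Big]\Big).$$
The first is for expected suboptimality $\varepsilon$ when $f$ is $\mu$-strongly convex. The second is for expected squared gradient norm $\varepsilon^2$, where $\Delta_0=f(\theta^0)-\inf f<\infty$. For example, if $p\le1/8$ and $\lambda\ge9$, then $d+1$ rounds per call suffice from any placement and for every target accuracy.

## 4 Conclusion and future work

We have bounded the convergence rate of Moshpit All-Reduce from both sides in the presence of vacancies and failures. The dependence between rounds improves the rate, and on full grids it attains the best exponent to first order.

Several questions remain. Corollary 3.1(c) is asymptotic and does not compare the two protocols at every finite size and time. Theorem 3.2 leaves a gap of order $\sqrt\Lambda$ in the exponent. It also does not cover unequal averaging weights or protocols that react to observed failures.

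# Supplementary Material

## A Proofs of the Mixing Properties

**Notation.** Distortion is a sum over coordinates, so we take the inputs to be scalars. We write $J$ for the orthogonal projection onto constant vectors.

We number the rounds from $1-d$. For an arbitrary placement, rounds $1-d,\dots,0$ are the first $d$ rounds of the protocol. For a uniform placement, they are fictitious rounds consisting of step 3 only. These change neither the values of the peers nor the law of the placement.

Let $x^t(z)=\theta_i^t-\overline\theta$ if peer $i$ occupies cell $z$ after round $t$, and $x^t(z)=0$ if $z$ is vacant. The entries of $x^t$ sum to zero, and $\|x^t\|$ never increases. Put $E_t=\mathbb E\|x^t\|^2$ and $\mathcal E=\|x^{-d}\|^2$, which is $N$ times the initial distortion.

Let $\mathcal F_t$ be the history through round $t$, and let $\mathcal G_t$ be the history just before step 3 of round $t$.

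### A.1 Independent random groups

A round in random groups applies an orthogonal projection $W$ that fixes constants. Its law is invariant under relabeling the peers. Therefore
$$\mathbb EW=J+\rho_{\rm rand}(I-J),\qquad \rho_{\rm rand}=\frac{\mathbb E\operatorname{tr}W-1}{N-1},$$
and $\mathbb E\|Wx\|^2=\rho_{\rm rand}\|x\|^2$ for zero-sum $x$. A group of size $m\ge1$ contributes $mp+1-p^m\ge mp+q$ to the expected trace, with equality if $p=0$. This proves (1).

The discrepancy with [1] comes from the probability that two peers share a given group. Its denominator is $N(N-1)$ rather than $N^2$.

### A.2 An energy identity

Let $P_t$ average over all $M$ cells of each line of round $t$, including the vacant ones. A round preserves line sums, so $P_tx^t=P_tx^{t-1}$. Define
$$\xi^t=x^t-P_tx^{t-1}=(I-P_t)x^t,\qquad R_t=\mathbb E\|\xi^t\|^2.$$
Given $\mathcal G_t$, the vector $\xi^t$ has mean zero, and its restrictions to different lines are independent.

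**Lemma A.1** (after [9]). *For $t\ge0$,*
$$E_t=\sum_{i=0}^{d-1}M^{-i}R_{t-i},\qquad \mathbb E\|P_tx^{t-1}\|^2=\sum_{i=1}^{d-1}M^{-i}R_{t-i}.$$

*Proof.* A product of $d$ consecutive operators $P_s$ is the global average, which annihilates $x^{t-d}$. Hence
$$x^t=\sum_{i=0}^{d-1}P_t\cdots P_{t-i+1}\,\xi^{t-i}.$$
The $\xi^s$ are martingale differences, so the cross terms have zero expectation. Each entry of the $i$-th summand is the mean of $M^i$ entries of $\xi^{t-i}$, which lie on different lines of round $t-i$. The expected squared norm of that summand is therefore $M^{-i}R_{t-i}$. The second identity follows from $\|x^t\|^2=\|P_tx^{t-1}\|^2+\|\xi^t\|^2$. ∎

### A.3 Averaging on one line

**Lemma A.2.** *Consider $M$ independent cells. Cell $j$ is occupied with probability $\alpha_j$ and holds a value $X_j$, which is zero if the cell is vacant. Let $m_j=\mathbb EX_j$ and $v_j=\operatorname{Var}X_j$. Assume $\sum_j\alpha_j=\lambda$ and $\sum_jm_j=0$.*

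*After step 2, the expected sum of squares equals $\sum_jg_jv_j+\Gamma$. The numbers $g_j$ and $\Gamma$ depend only on $(\alpha_j)$ and $m=(m_j)$, and they satisfy*
$$p+\frac q{\min\{M,\lambda+1\}}\le g_j\le g\Big(\frac{\lambda-\alpha_j}{M-1}\Big)\le g(a), \tag{5}$$
$$p\|m\|^2\le\Gamma\le\sum_jg_jm_j^2, \tag{6}$$
$$\Gamma\le p\Big(1+\frac1{aM}\Big)\|m\|^2+\frac1{a^2M^2}\sum_j(3p+2\nu+1-\alpha_j)\,m_j^2. \tag{7}$$

*Proof.* Let $A$ be the set of occupied cells whose peers survive, and let $k=|A|$. Cell $j$ belongs to $A$ independently with probability $q\alpha_j$. The new sum of squares is
$$\sum_{j\notin A}X_j^2+\frac1k\Big(\sum_{j\in A}X_j\Big)^2,$$
where the last term is zero if $k=0$.

Set $B_{ij}=\mathbb E[1/|A\cup\{i,j\}|]$ and $h_j=B_{jj}$. By independence, the expectation of this sum is
$$\sum_j(p+qh_j)(v_j+m_j^2)+q^2\sum_{i\ne j}B_{ij}m_im_j .$$
This has the claimed form with
$$g_j=p+qh_j,\qquad \Gamma=p\sum_j(1+qh_j)m_j^2+q^2m^\top Bm. \tag{8}$$

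*Proof of (5).* We have $h_j\ge1/M$, and Jensen's inequality gives $h_j\ge1/(1+\lambda)$. Put $a_j=(\lambda-\alpha_j)/(M-1)\ge a$. The AM–GM inequality gives
$$h_j=\int_0^1\prod_{i\ne j}(1-q\alpha_is)\,ds\le\int_0^1(1-qa_js)^{M-1}ds=\frac{g(a_j)-p}{q}.$$
The last integral also shows that $g$ is decreasing. This proves (5) and the bound $qh_j\le1/(aM)$.

*Proof of (6).* Let $s_A=\sum_{j\in A}m_j=-\sum_{j\notin A}m_j$. Split the pairs $(i,j)$ according to their membership in $A$. For $k\ge1$,
$$\sum_{i,j}\frac{m_im_j}{|A\cup\{i,j\}|}
=\frac{s_A^2}k-\frac{2s_A^2}{k+1}+\frac{s_A^2-\sum_{j\notin A}m_j^2}{k+2}+\frac{\sum_{j\notin A}m_j^2}{k+1}.$$
For $k=0$, the left side equals $\|m\|^2/2$. Consequently
$$m^\top Bm=\mathbb E\left[\frac{2s_A^2}{k(k+1)(k+2)}+\frac{\sum_{j\notin A}m_j^2}{(k+1)(k+2)}\right], \tag{9}$$
with the first fraction read as zero when $k=0$.

The right side is nonnegative, which gives the lower bound in (6). Since $s_A^2\le k\sum_{j\in A}m_j^2$, the bracket is at most $\sum_jm_j^2/|A\cup\{j\}|$. Thus $m^\top Bm\le\sum_jh_jm_j^2$. Substituting into (8) gives the upper bound.

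*Proof of (7).* Let $w_j=\mathbb E\big[\mathbf 1\{j\notin A\}/((k+1)(k+2))\big]$. As above,
$$w_j=(1-q\alpha_j)\int_0^1s\prod_{i\ne j}(1-q\alpha_is)\,ds
\le(1-q\alpha_j)\int_0^{1/(qa)}s(1-qas)^{M-1}ds\le\frac{p+1-\alpha_j}{q^2a^2M^2}.$$
Because $m$ sums to zero, Cauchy–Schwarz gives $s_A^2\le k(M-k)\|m\|^2/M$. By (9),
$$m^\top Bm\le\frac{2\|m\|^2}{M}\sum_jw_j+\sum_jw_jm_j^2.$$
Now use $\sum_j(1-\alpha_j)=M\nu$ and substitute into (8). ∎

### A.4 Proof of Theorem 3.1

**Independent slices.** Fix $t\ge1$ and condition on $\mathcal F=\mathcal F_{t-d}$. Let $H_j$ consist of the $r$ cells whose coordinate on the axis of round $t$ equals $j$. Let $m_j$ be the mean of $x^{t-d}$ on $H_j$, and let $\alpha_j$ be the occupied fraction of $H_j$ at time $t-d$. Then $\sum_jm_j=0$ and $\sum_j\alpha_j=\lambda$.

Rounds $t-d+1,\dots,t-1$ use the other $d-1$ axes, so the slices evolve independently during these rounds. The conditional mean of $x^{t-1}$ is $P_{t-1}\cdots P_{t-d+1}x^{t-d}$, which equals $m_j$ on $H_j$. The same computation for the occupancy indicator shows that each cell of $H_j$ is occupied with probability $\alpha_j$.

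Every line $\ell$ of round $t$ has one cell in each slice, so Lemma A.2 applies to it. Write $v_{\ell j}$ for the conditional variances of its cells. Summing over the $r$ lines, and using (6) for the first bound, we get
$$\mathbb E[\|x^t\|^2\mid\mathcal F]\le\max_jg_j\cdot\mathbb E[\|x^{t-1}\|^2\mid\mathcal F], \tag{10}$$
$$\mathbb E[\|P_tx^{t-1}\|^2\mid\mathcal F]=\sum_{\ell,j}\frac{v_{\ell j}}M,\qquad
\mathbb E[\|\xi^t\|^2\mid\mathcal F]=\sum_{\ell,j}(Mg_j-1)\frac{v_{\ell j}}M+r\Gamma. \tag{11}$$
By (5) and (10), $E_t\le g(a)E_{t-1}$. This proves the upper bound in (3).

**The slice means.** Rounds $t-d$ and $t$ use the same axis, so $P_{t-d}x^{t-d}$ sums to zero on each slice. Hence
$$m_j=\frac1r\sum_{z\in H_j}\xi^{t-d}(z).$$
Given $\mathcal G_{t-d}$, the cells of $H_j$ are independent and these summands are centered. It follows that
$$r\,\mathbb E\|m\|^2=R_{t-d}/r=M^{1-d}R_{t-d}. \tag{12}$$

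Write $1-\alpha_j=r^{-1}\sum_{z\in H_j}o(z)$, where $o(z)$ indicates a vacancy at time $t-d$. Given $\mathcal G_{t-d}$, the means of these indicators sum to $\nu r$. Expand $(1-\alpha_j)m_j^2$ into terms $r^{-3}o(z)\,\xi^{t-d}(z')\,\xi^{t-d}(z'')$.

Terms with $z'\ne z''$ have mean zero, because one of these two cells differs from $z$. For $z'=z''$, we use independence if $z\ne z'$, and the bound $o(z)\le1$ if $z=z'$. Since $o\equiv0$ when $N=n$, we obtain in all cases
$$\mathbb E[(1-\alpha_j)m_j^2]\le\hat\nu\,\mathbb Em_j^2. \tag{13}$$

Combining (6), (7), (12) and (13) gives
$$pM\cdot M^{-d}R_{t-d}\le r\,\mathbb E\Gamma\le\Big(pM+\frac pa+\frac{3(p+\hat\nu)}{a^2M}\Big)M^{-d}R_{t-d}\le c_+M^{-d}R_{t-d}. \tag{14}$$

**The recurrence.** By (5), $b_-\le Mg_j-1\le b_+$. Thus (11), (14) and Lemma A.1 yield, for all $t\ge1$,
$$b_-\sum_{i=1}^{d-1}\frac{R_{t-i}}{M^i}+c_-\frac{R_{t-d}}{M^d}\ \le\ R_t\ \le\ b_+\sum_{i=1}^{d-1}\frac{R_{t-i}}{M^i}+c_+\frac{R_{t-d}}{M^d}. \tag{15}$$
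By (2), when $\rho_\pm>0$ the sequence $\rho_\pm^t$ satisfies the corresponding recurrence with equality.

Suppose $0<\rho_+\le1$. For $1-d\le s\le0$, we have $R_s\le\mathcal E\le\rho_+^s\mathcal E$. Induction gives $R_t\le\rho_+^t\mathcal E$ for all $t$, and Lemma A.1 gives (4). If $\rho_+>1$, then (4) is trivial. If $\rho_+=0$, then $R_t=0$ for $t\ge1$, so $E_T=0$ for $T\ge d$. These arguments apply to both kinds of initial rounds, which also proves the statement for arbitrary placements.

For a uniform placement and $1-d\le s\le0$, the vector $x^s$ is a uniform rearrangement of a fixed zero-sum vector. The symmetry argument of Appendix A.1 gives
$$R_s=\Big(1-\frac{r-1}{n-1}\Big)\mathcal E\ge\frac{\mathcal E}2.$$
We may assume $\mathcal E>0$ and $\rho_->0$. If $\rho_->1$, then (15) would give $R_t\ge\rho_-^t\mathcal E/2$ for all $t$, contradicting $R_t\le\mathcal E$. Hence $\rho_-\le1$, and $R_s\ge\rho_-^{s+d-1}\mathcal E/2$ for $1-d\le s\le0$. Induction extends this to all $s$. Since $E_T\ge R_T$, the lower bound in (3) follows. ∎

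**Remark A.1 (Consecutive indices).** Let $d=2$, $p=0$ and $1\le k<M$. Take $k$ groups of size $M$ and $M-k$ groups of size $k$, so that $\nu=(1-k/M)^2$. If a group of size $m$ always receives the indices $1,\dots,m$, these sizes persist.

Suppose the large groups hold the value $u$ and the small groups hold $v$. One round later, the values are $(ku+(M-k)v)/M$ and $u$. The distortion is therefore multiplied by exactly $\nu$ in every round. For $\nu=1/4$, consecutive indices give the factor $1/4$, whereas random indices give $O(1/M)$.

### A.5 Proof of Corollary 3.1

**(a)** Let $y_0=\max\{b,b^{1/(d-1)},c^{1/d}\}$. Then
$$y_0\le Y(b,c)\le2y_0. \tag{16}$$
Indeed, every term of (2) is at most one at the root. At $y=2y_0$, the term containing $y^{-i}$ is at most $2^{-i}$.

For $\nu\le1/4$, we have $a\ge1-2\nu\ge1/2$. Hence $b_+\le pM+4\nu$ and $c_+\le7pM+12\hat\nu/M$. Since $\hat\nu$ is either zero or at least $1/r$, we have $\hat\nu/M\le\hat\nu^{d/(d-1)}$. Also, $(pM)^{1/(d-1)}\le pM+(pM)^{1/d}$. Thus (16) gives
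$$M\rho_+=O\big(pM+(pM)^{1/d}+\hat\nu^{1/(d-1)}\big).$$
If $\nu=0$ or $\nu\ge2/M$, then $\hat\nu\le3\nu/2$ and
$$b_-\ge(pM+q\nu)/2\ge\max\{pM,\nu\}/2.$$
Together with $c_-=pM$ and (16), this gives the matching lower bound. Dividing by $M$ proves (a).

**(b)** Here $b_\pm\to b$ and $c_\pm\to\chi$. The function $Y$ is continuous, including at the origin by (16), so $M\rho_*\to Y(b,\chi)$. Since $\chi\le b$, the left side of (2) at $y=1+b$ is at most $1-(1+b)^{-d}<1$. Hence $Y(b,\chi)<1+b$. The last inequality follows from (1).

**(c)** Suppose the claim fails along a sequence of parameters with $N\to\infty$. Then $r\to\infty$, because $N\le r^2$. Also, $d\le1+\log_2r$. Put
$$\rho=(r-1)/N,\qquad\delta=r^{-1/3},\qquad\eta=Me^{-2r^{1/3}}.$$
As $\rho\ge M^{-2}$, we have $\eta\rho^{-2d}\le\eta r^8=o(1/r)$.

Given $\mathcal G_{t-d}$, each $\alpha_j$ is an average of $r$ independent indicators and has mean $\alpha$. By Hoeffding's inequality, the event $\max_j\alpha_j>\alpha+\delta$ has conditional probability at most $\eta$. On this event, we use $\|\xi^t\|^2\le\|x^t\|^2\le\|x^{t-d}\|^2$, where the last quantity is $\mathcal G_{t-d}$-measurable. Outside it, (5) gives $g_j\le g(\alpha-\delta)$. So (10), (11) and (14) imply
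$$E_t\le g(\alpha-\delta)E_{t-1}+\eta E_{t-d}, \tag{17}$$
$$R_t\le\Big(\frac1{\alpha-\delta}-1\Big)\sum_{i=1}^{d-1}\frac{R_{t-i}}{M^i}+c_+\frac{R_{t-d}}{M^d}+\eta E_{t-d}. \tag{18}$$
After passing to a subsequence, one of two cases holds.

*Case 1: $M$ is constant and $\alpha\to\alpha_\infty<1$.* Then
$$g(\alpha-\delta)/\rho+\eta\rho^{-d}\to1-(1-\alpha_\infty)^M<1.$$
For large $N$, induction in (17) gives $E_t=O(\rho^t)$ as $t\to\infty$.

*Case 2: $M\to\infty$ or $\alpha\to1$.* Then $c_+\to0$ and $\alpha^{d-1}=r^{\log\alpha/\log M}=r^{-o(1)}$. Expand $E_{t-d}$ in (18) by Lemma A.1, and substitute the sequence $\rho^t$ for $R_t$. Since $M\rho=(1-1/r)/\alpha$, the right side divided by $\rho^t$ is at most
$$(1-1/r)^{-d}\big[1-\alpha^{d-1}+O(d\delta)+c_+\alpha^d\big]+2\eta\rho^{-2d}
\le1-(1-o(1))\alpha^{d-1}+r^{-1/3+o(1)}.$$
For large $N$ this is below one. Induction then gives $R_t=O(\rho^t)$, and hence $E_t=O(\rho^t)$.

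In both cases $\rho_*\le\rho$ for large $N$, a contradiction. ∎

## B Proof of the Lower Bound

If peer $i$ fails in every round, the input $e_i$ never changes. Hence $\mathbb ED_T\ge p^TD_0$ for this input. For $p\ge1/M$, we have $\log(1/p)=\Lambda$. For $1/(4M)\le p<1/M$, we have $\Lambda\ge\log2$ and $\log(1/p)\le\Lambda+\log4$. This proves Theorem 3.2 in both ranges.

From now on, let $p<1/(4M)$, so that $\Lambda=\frac1d\log(r/p)\ge\log2$. Condition on the schedule. Let $W_t$ be the $N\times N$ averaging matrix of round $t$, and put
$$\Phi_t=W_t\cdots W_1,\qquad\Sigma_t=\mathbb E[(\Phi_t-J)(\Phi_t-J)^\top],\qquad\overline W_t=\mathbb EW_t.$$
Then $\Sigma_0=I-J$ and $\Sigma_t=\mathbb E[W_t\Sigma_{t-1}W_t]$. By symmetry, $\overline W_t$ acts on each group $G$ as $\pi_GI+(1-\pi_G)P_G$, where $P_G$ averages over $G$ and $\pi_G\in[0,1]$.

For a peer $i$ in a group $G$ of round $t$, set
$$\beta_{t,i}=e_i-\mathbf 1_G/|G|,\qquad v_{t,i}=\beta_{t,i}^\top\Sigma_{t-1}\beta_{t,i}.$$
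When the round is fixed, we write $\hat y_i=\beta_{t,i}^\top y$ for the deviation of $y_i$ from its group mean.

### B.1 Noise created by failures

**Lemma B.1.** *For every $y\in\mathbb R^N$,*
$$y^\top\Sigma_ty\ge y^\top\overline W_t\Sigma_{t-1}\overline W_ty+\frac p2\sum_iv_{t,i}\,\hat y_i^2 .$$

*Proof.* Fix $x$. The contributions of different groups to $y^\top W_tx$ are independent. For a group of size $m\ge2$, let $\phi(F)$ be its contribution when its set of failed peers is $F$. Direct computation gives
$$\phi(\{i\})-\phi(\varnothing)=\frac m{m-1}\,\hat x_i\hat y_i.$$
The variance of $\phi$ is the sum of $\mathbb P(F)\mathbb P(F')(\phi(F)-\phi(F'))^2$ over unordered pairs. Keeping only the pairs $\{\varnothing,\{i\}\}$, we get
$$\operatorname{Var}\phi\ge pq^{2m-1}\sum_{i\in G}\hat x_i^2\hat y_i^2\ge\frac p2\sum_{i\in G}\hat x_i^2\hat y_i^2,$$
because $q^{2m-1}\ge1-2Mp\ge1/2$. Singletons have $\hat y_i=0$. Therefore
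$$\mathbb E(y^\top W_tx)^2\ge(y^\top\overline W_tx)^2+\frac p2\sum_i\hat x_i^2\hat y_i^2.$$
Sum this inequality over the columns $x$ of $\Sigma_{t-1}^{1/2}$. ∎

### B.2 A deterministic process at each scale

In each group of size $m$, rank the peers by nonincreasing $v_{t,i}$. Give the peer of rank $j$ the weight $\omega_{t,i}=m/(m-j+1)$. Since $m^m/m!\le e^m$,
$$\frac1N\sum_i\log\omega_{t,i}\le1. \tag{19}$$

Fix $u\in(0,1]$ and put $u_t=2^{-t}u$. In each group of round $t$, let $h$ be the largest rank at which $pv_{t,i}\ge4\omega_{t,i}u_{t-1}$, with $h=0$ if there is none. Call the first $h$ peers *frozen*. Every other peer satisfies
$$u_{t-1}>\frac{p\,v_{t,i}}{4\omega_{t,i}}. \tag{20}$$

Let $P_G'$ fix the frozen peers of $G$ and average the others. Let $V_t$ act on each group as $\pi_GI+(1-\pi_G)P'_G$. Define
$$Q_t=V_t\cdots V_1,\qquad S_t=(Q_t-J)(Q_t-J)^\top.$$
The matrices $Q_t$ are doubly stochastic. Hence $0\preceq S_t\preceq I$ and $S_t=V_tS_{t-1}V_t$.

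**Lemma B.2.** *For all $t\ge0$, $\Sigma_t\succeq u_tS_t$.*

*Proof.* Consider a group of size $m$ whose frozen set $H$ has size $h\ge1$. Put $\omega=m/(m-h+1)$. If $h<m$, then
$$\|(P'_G-P_G)y\|^2=\sum_{i\in H}\hat y_i^2+\frac{(\sum_{i\in H}\hat y_i)^2}{m-h}\le\frac m{m-h}\sum_{i\in H}\hat y_i^2\le2\omega\sum_{i\in H}\hat y_i^2.$$
The final bound also holds for $h=m$. By the ranking, every $i\in H$ has $pv_{t,i}\ge4\omega u_{t-1}$. Groups with $h=0$ have $P_G'=P_G$. Summing over the groups gives
$$u_{t-1}\|(V_t-\overline W_t)y\|^2\le\frac p2\sum_iv_{t,i}\,\hat y_i^2. \tag{21}$$

The lemma holds at $t=0$ because $u\le1$. For the inductive step, $S_{t-1}\preceq I$ gives
$$u_t\,y^\top S_ty=\frac{u_{t-1}}2\big\|S_{t-1}^{1/2}V_ty\big\|^2\le u_{t-1}\,y^\top\overline W_tS_{t-1}\overline W_ty+u_{t-1}\|(V_t-\overline W_t)y\|^2.$$
By the induction hypothesis, (21) and Lemma B.1, the right side is at most $y^\top\Sigma_ty$. ∎

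### B.3 Two potentials

**Lemma B.3.** *Let $(\zeta,U)$ be either of the following pairs:*

1. *$(1+2/K,\ re^K)$, where $0.4\le K\le\log\lambda$;*
2. *$(1,\ 9N)$, provided that $N=M^d$.*

*There is a function $\Psi$ on probability vectors in $\mathbb R^N$ with the following properties. First,*
$$\Psi(e_i)=d,\qquad\Psi(x)\le3d\sqrt N\,\|x-\mathbf 1/N\|. \tag{22}$$
*Second, let $(x_i)_{i\in G}$ be at most $M$ probability vectors with mean $w$, and let $A\subseteq G$. If $(x_i')_{i\in A}$ is obtained from $(x_i)_{i\in A}$ by doubly stochastic mixing, then*
$$\sum_{i\in A}\big(\Psi(x_i)-\Psi(x_i')\big)\le\zeta\sum_{i\in A}\min\{1,\sqrt U\,\|x_i-w\|\}. \tag{23}$$

*Proof.* We take $\Psi(x)=\sum_{j:x_j>0}x_jk(x_j)$. In case 1, let $\delta=1/K$ and
$$k(s)=\sum_{l=0}^{d-1}\min\big\{1,\ (1+\delta\log(M^ls))_+\big\}.$$
This function vanishes for $s\le1/U$, and $U\le N$. Its summands increase on disjoint intervals, because $e^K\le M$. In case 2, let $\delta=1/\log M$ and $k(s)=\log_M(Ns)$.

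In both cases, $k$ is nondecreasing and $\delta$-Lipschitz in $\log s$, with $\delta\le2.5$. Moreover, $k(1/N)=0$, $k(1)=d$ and $k(Ms)\le k(s)+1$. In case 1, the last property follows by telescoping.

For $1/N<s\le1$, we have
$$sk(s)=(s-1/N)k(s)+k(s)/N\le(d+\delta)(s-1/N).$$
For $s\le1/N$, we have $sk(s)\le0$. Cauchy–Schwarz now gives (22).

Next, for positive numbers $s\le Mz$,
$$-\delta(z-s)_+\le s\,(k(s)-k(z))\le(1+\delta)(s-z)_+. \tag{24}$$
For $s<z$, this follows from $s\log(z/s)\le z-s$. For $s>z$, write $s=(s-z)+z$ and use $k(s)-k(z)\le\min\{1,\delta\log(s/z)\}$.

Put $\Delta(x)=\sum_{j:x_j>0}x_j(k(x_j)-k(w_j))$. Mixing preserves $\sum_{i\in A}x_i$, so the left side of (23) equals $\sum_{i\in A}(\Delta(x_i)-\Delta(x_i'))$. All of these vectors are at most $Mw$ entrywise, so (24) applies.

In case 1, using that $k$ vanishes up to $1/U$, we obtain
$$\Delta(x_i)\le(1+\delta)\sum_{j:\,x_{ij}>1/U}(x_{ij}-w_j)_+,$$
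$$-\sum_{i\in A}\Delta(x_i')\le\delta\sum_{i\in A}\sum_{j:\,w_j>1/U}(w_j-x'_{ij})_+\le\delta\sum_{i\in A}\sum_{j:\,w_j>1/U}(w_j-x_{ij})_+.$$
The last step uses convexity and double stochasticity. Each sum over $j$ is at most one and has at most $U$ terms. It is therefore at most $\min\{1,\sqrt U\|x_i-w\|\}$, which proves (23).

In case 2, $\Delta$ is the relative entropy with respect to $w$, divided by $\log M$. Hence $\Delta(x_i')\ge0$. Also, $\Delta(x_i)\le1$ because $x_i\le Mw$. Finally, $\delta<2$, so (24) gives $\Delta(x_i)\le3\sqrt N\|x_i-w\|$. This proves (23). ∎

### B.4 Proof of Theorem 3.2

Apply Lemma B.3 to the rows $x_i$ of $Q_{t-1}$ in each group, with $A$ the set of unfrozen peers. By Lemma B.2,
$$\|x_i-w\|^2=\beta_{t,i}^\top S_{t-1}\beta_{t,i}\le v_{t,i}/u_{t-1}.$$

Put $u_*=9\cdot2^T\operatorname{tr}\Sigma_T$, which is positive because $p>0$. The mean of $\Psi$ over the rows of $Q_0=I$ is $d$. By (22) and Lemma B.2, its mean over the rows of $Q_T$ is at most
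$$3d\sqrt{\operatorname{tr}S_T}\le d\sqrt{u_*/u}.$$
Summing (23) over all groups and rounds, and using (20), we get
$$d\Big(1-\sqrt{\frac{u_*}u}\Big)\le\frac\zeta N\sum_{t=1}^T\sum_{i=1}^N\mathbf 1\Big\{u_{t-1}>\frac{pv_{t,i}}{4\omega_{t,i}}\Big\}\min\Big\{1,\sqrt{\frac{Uv_{t,i}}{u_{t-1}}}\Big\}. \tag{25}$$
This holds for every $u\in(0,1]$. Neither $v_{t,i}$ nor $\omega_{t,i}$ depends on $u$.

Suppose $u_*<1$, and integrate (25) against $\mathrm du/u$ over $(u_*,1)$. The left side gives at least $d(\log(1/u_*)-2)$. On the right, terms with $v_{t,i}=0$ vanish. A term with $v=v_{t,i}>0$ and $\omega=\omega_{t,i}$ gives at most
$$\int_{pv/(4\omega)}^\infty\min\{1,\sqrt{Uv/s}\}\,\frac{\mathrm ds}s=\log\frac{4\omega U}p+2.$$
By (19),
$$d\big(\log(1/u_*)-2\big)\le\zeta T\big(\log(U/p)+5\big).$$
This inequality is trivial if $u_*\ge1$. Since $9e^2<70$, we conclude that
$$\operatorname{tr}\Sigma_T\ge\frac{e^{-T\Lambda'}}{70},\qquad \Lambda'=\log2+\frac{\zeta\,(\log(U/p)+5)}d. \tag{26}$$

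The bound is uniform over schedules, so it survives averaging over a random schedule. The input $e_i$ has $ND_0\le1$ and $ND_T=\|(\Phi_T-J)e_i\|^2$. The expectations of these squared norms sum to the trace. Hence some $i$ satisfies $\mathbb ED_T\ge D_0e^{-T\Lambda'}/(70N)$.

It remains to choose the potential. Case 1 with $K=\min\{\sqrt\Lambda,\log\lambda\}\ge0.4$ gives
$$\Lambda'=\log2+\Big(1+\frac2K\Big)\Big(\Lambda+\frac{K+5}d\Big)=\Lambda+O\Big(\sqrt\Lambda+\frac\Lambda{\log\lambda}\Big).$$
Now let $N=M^d$, so that $\lambda=M$. If $\log M\ge\sqrt\Lambda$, the error term is already $O(\sqrt\Lambda)$. Otherwise, case 2 gives
$$\Lambda'=\Lambda+\log2+\frac{\log(9M)+5}d=\Lambda+O(\sqrt\Lambda).\qquad∎$$

## C Convergence Proof for Moshpit SGD

*Proof of Theorem 3.3.* Let $\ell\ge1$ be a Lipschitz constant of the map $\theta\mapsto\theta-\gamma\nabla f(\theta)$. We can take $\ell=1+\gamma L$ in general, and $\ell=1$ if $f$ is convex and $\gamma L\le1$. Under either hypothesis, $\ell^{2\tau}\le e^{1/2}<2$.

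The distortion equals $\frac1{2N^2}\sum_{i,j}\|\theta_i-\theta_j\|^2$. Hence an exact gradient step multiplies it by at most $\ell^2$. The centered gradient noise adds at most $\gamma^2\sigma^2$ in expectation.

Let $z_k$ be the expected distortion after the $k$-th call. Then $z_0=0$, and Theorem 3.1 gives
$$z_{k+1}\le2\kappa\,(z_k+\tau\gamma^2\sigma^2).$$
Since $\kappa\le1/4$, induction yields $z_k\le4\kappa\tau\gamma^2\sigma^2$. ∎

To obtain the complexities in Section 3.2.3, we check the remaining hypotheses of [1]. No peer leaves, so the other parts of its Assumption 3.2 hold with $N_{\min}=N$ and $\delta_{pv,1}=\delta_{pv,2}=0$. Its convex theorem uses $\gamma L\le1/4$. Its non-convex theorem uses $\gamma L\le1/8$ and $\gamma L(\tau-1)\le1/(8\sqrt e)$, which together imply $\gamma L\tau\le1/4$. Both choices satisfy the conditions of Theorem 3.3.
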